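# Minimax Rates and the Limits of Adaptation for Mixed Partition Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A random tree partition defines a kernel, and the kernel defines a scale of source classes. With source exponent $\alpha$ and eigenvalues of order $i^{-\beta}$, the minimax rate on one such class is $N^{-s/(s+1)}$, where $s=2\alpha\beta$. A tree ensemble, however, is never told the law of the partition. We determine what this ignorance costs, up to logarithms, for all $\alpha\in(0,1]$, $\beta>1$, sample sizes $N$ and dimensions $d$, when each leaf involves at most $D$ features. For $\alpha\le1/2$ the price is logarithmic, and we find its exact order. For $\alpha>1/2$ two polynomial obstructions appear. In fixed dimension, $s$ is capped at $\max(2,\beta)$. In high dimension it is also capped at $\beta+(s-\beta)(\beta-1)/(D\beta-1)$. The lower bounds apply to every estimator. A single penalized sum of trees attains all of the rates, with no assumption on split gains or tree complexity.

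## 1 Introduction

Tree ensembles learn their own partitions, so it is natural to measure smoothness by a standard that is itself built from partitions. Vu and Watson [1] propose one. They average the leaf projections of a random tree $T\sim\Pi$ to obtain an operator $K_\Pi$, and assume that the regression function equals $K_\Pi^\alpha g$. They show that $N^{-s/(s+1)}$ is the minimax rate on this class. They also show that a CART forest attains it, up to a logarithm, under two further conditions: amortized spectral gain and linear spectral tree complexity.

This benchmark fixes $\Pi$, and the series estimator that certifies it uses the eigenfunctions of $K_\Pi$. A forest has no access to them. We ask how much of the smoothness supplied by a reference forest can be used by a learner who does not know that forest.

Everything up to $\alpha=1/2$ can be used. Beyond that point, part of the smoothness describes where the reference trees place their cuts and which features they combine, and the learner must estimate these too. We compute how much survives. One consequence is that the ambient dimension, which costs only a logarithm for the rougher targets, can enter the rate polynomially for the smoother ones.

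Sect. 2 reviews earlier work and Sect. 3 fixes notation. Sect. 4 states the minimax theorem, and Sect. 5 the compression theorem behind it. Sects. 6 and 7 discuss and conclude. Proofs are in Appx. A.

## 2 Related Work

**Rates for tree ensembles.** The closest work is [1], whose lower bound concerns a fixed $\Pi$ and whose forest guarantee is conditional on the behavior of the splits. Xu, Ghosh and Tan [2] study single optimal trees on piecewise Besov classes. For sums of trees in fixed dimension, the rate $N^{-2/3}$, up to logarithms, is known on balls of Hardy–Krause variation [3, 4], and on mixed Sobolev balls for ridge regression on trees drawn from a known law [5, 6]. Our classes range over all partition laws and lie in no variation ball.

**Unknown kernels.** Rates under source conditions for a given kernel are classical [7]. Multiple kernel learning [8] selects from a given finite list of kernels. Huang et al. [9] study spectral algorithms with learned kernels through signal–kernel alignment. We know of no earlier determination of the minimax rate when the partition law is unknown.

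**Sparse approximation.** We use volume sampling [10, 11, 12] and Maurey's sampling argument [13]. Applying the latter to a residual is an idea of Makovoz [14]. These tools give the upper bounds for $\alpha\le1/2$ or $\beta\ge2$ quickly, and Bach's leverage sampling [15] would give them up to a logarithm. Lemma A.5 is in the spirit of Luecking's trace ideal criterion [16], and our oracle inequality follows [17]. Sparse grids for boxes and the action of a stump on a linear function also appear in [6]. The main new contributions are the upper bound for $\alpha>1/2$, $\beta<2$, and the lower bounds.

## 3 Background

We observe $N\ge3$ i.i.d. pairs $(X_i,Y_i)$ with $X_i\sim\mu$ on $[0,1)^d$, and estimate $f^*(x)=\mathbb E[Y\mid X=x]$. Unmarked norms, distances and inner products are those of $L^2(\mu)$. We write $|A|$ for Lebesgue measure and $\|\cdot\|_0$ for the Lebesgue $L^2$ norm.

A *box* is a product $A=\prod_jA_j$ of nonempty half-open intervals. Its *features* are $S(A)=\{j:A_j\ne[0,1)\}$, and $e_A=\mathbf 1_A/\sqrt{\mu(A)}$. A tree $T$ is a finite recursive partition into boxes, and $P_T=\sum_{A\in T}e_A\otimes e_A$ averages over its leaves. For a law $\Pi$ on trees, let $w(E)$ be the expected number of leaves that belong to a set $E$ of boxes. Then

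$$K=K_\Pi:=\mathbb E_{T\sim\Pi}P_T=\int e_A\otimes e_A\,dw(A),$$

and $w$ has total mass $\operatorname{tr}K$. Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $K$, with orthonormal eigenfunctions $\psi_1=1,\psi_2,\dots$.

## 4 Minimax Convergence

Our first three assumptions are those of [1], with their constants named.

- **(A1) Bounds.** $Y\in[0,1]$, and $\mu$ has a density $\nu$ with $1/\kappa\le\nu\le\kappa$.
- **(A2) Source condition.** $f^*=K_\Pi^\alpha g$, with $\alpha\in(0,1]$ and $\|g\|\le\zeta$.
- **(A3) Decay.** $L^{-1}i^{-\beta}\le\lambda_i\le Li^{-\beta}$, with $\beta>1$.
- **(A4) Interaction order.** Almost surely, every leaf has at most $D$ features.

In fixed dimension one may take $D=d$, and (A4) is then no restriction. It also holds for all trees of depth at most $D$. Its purpose is to let us follow the rate as $d$ grows.

Let $\mathfrak R(N,d)$ be the minimax value of $\mathbb E\|\tilde f-f^*\|^2$ over all distributions that satisfy (A1)–(A4) for *some* $\Pi$. All constants, including those in $\lesssim$ and $\asymp$, depend only on $(\alpha,\beta,\zeta,\kappa,L,D)$.

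Let $\Sigma_n$ be the set of linear combinations of $n$ indicators of boxes with at most $D$ features. Each term is a tree of depth at most $2D$. Write $\bar h$ for $h$ clipped to $[0,1]$. Our estimator is $\hat f=\bar h$, where $(n,h)$ minimizes, to within $1/N$,

$$\frac1N\sum_{i=1}^N\big(Y_i-\bar h(X_i)\big)^2+C_0\frac{n\log(Nd)}N,\qquad n\ge1,\ h\in\Sigma_n .$$

Here $C_0$ is a sufficiently large constant depending only on $D$. The estimator uses no other parameter of the class.

The answer involves the quantities

$$s=2\alpha\beta,\qquad b=\max(2,\beta),\qquad s_D=\beta+(s-\beta)\frac{\beta-1}{D\beta-1},$$

$$v=\min(s,b),\qquad u=\min(v,s_D),\qquad n_0=d^{\,D-1/\beta}.$$

**Theorem 4.1 (Minimax rate for an unknown forest).** *Let $L\ge L_0(\beta,D)$, and put*

$$\rho(N,d)=\min\Big\{N^{-\frac u{u+1}},\ \big(n_0^{\,v-u}N^{-v}\big)^{\frac1{v+1}}\Big\}.$$

*There is a constant $C$ such that, for all $N\ge3$ and $d\ge D$,*

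$$\rho(N,d)\ \lesssim\ \mathfrak R(N,d)\ \le\ \sup\mathbb E\|\hat f-f^*\|^2\ \lesssim\ (\log N)^C\log(Nd)\,\rho(N,d).$$

*Suppose further that $\alpha\le1/2$, that $\log(Nd)\le N$, and that $D\ge2$ or $d=1$. Then both risks have exact order $(\log(Nd)/N)^{s/(s+1)}$.*

At the two extremes of dimension, the rate is $N^{-t/(t+1)}$ up to logarithms, with $t$ as follows.

| Regime | $\Pi$ known | $\Pi$ unknown, $d$ fixed | $\Pi$ unknown, $d\ge N$ |
|---|---|---|---|
| $\alpha\le1/2$ | $s$ | $s$ | $s$ |
| $\alpha>1/2,\ \beta<2$ | $s$ | $\min(s,2)$ | $\min(s_D,2)$ |
| $\alpha>1/2,\ \beta\ge2$ | $s$ | $\beta$ | $\beta$ |

Thus in fixed dimension the exponent survives if and only if $\alpha\le\max(1/2,1/\beta)$. For $D\ge2$, it survives uniformly in $d$ if and only if $\alpha\le1/2$. For example, with $\alpha=1$, $\beta=3/2$ and $D=6$, the three rates are $N^{-3/4}$, $N^{-2/3}$ and $N^{-51/83}$.

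The lower bound explains the exponents. Its reference forest has $q$ regions, $r$ thresholds per region, and $p=k^{D-1}$ tuples of auxiliary features. It hides about $qpr$ bits in a part of $f^*$ with squared norm of order $q^{-s}p^{-\beta}r^{-b}$. Only the first factor improves with $\alpha$. The auxiliary splits create leaves of their own, and keeping these within (A3) leads to the constraint $k\le q^{\beta/(\beta-1)}$. This constraint produces $s_D$.

Appx. B shows that the loss persists under the other spectral hypotheses of [1].

## 5 Compression by Boxes

The upper bound comes from approximating $f^*$ by a few boxes. Define

$$\mathcal E(x)=\min\{x^{-u},\ n_0^{\,v-u}x^{-v}\},\qquad x\ge1 .$$

**Theorem 5.1 (Compression).** *Let $n\ge2$.*

1. *Under (A2) and (A3) alone, some linear combination $h$ of $3n$ leaf indicators of $\Pi$ satisfies $\|f^*-h\|^2\lesssim n^{-\min(s,\beta)}$.*
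2. *Under (A1)–(A4), there are $n'\lesssim n\log^Cn$ and $h\in\Sigma_{n'}$ with $\|f^*-\bar h\|^2\lesssim\mathcal E(n)\log^Cn$.*

Part 1 uses no geometry. Part 2 does. For $\alpha\ge1/2$ we can write $f^*=\int c(A)e_A\,dw$ with $c\in L^2(w)$. Additional smoothness forces $c$ to be small on any set of leaves whose contribution to $K$ has small operator norm. We show that the remaining leaves fall into few geometric classes. Within a class, a sparse grid gives squared error of order $n^{-2}$.

## 6 Discussion

Theorem 4.1 separates two roles that a gain assumption can play. When $s\le b$ and $d$ is fixed, the data contain enough information to attain the exponent of [1], so such an assumption concerns only the algorithm. When $s>b$, it must also exclude reference laws that no algorithm could handle.

Some limitations remain. For $\alpha>1/2$ we do not determine the power of the logarithm. Our estimator is a global optimizer, and we make no claim about greedy boosting. The constants depend on $D$, so the theorem does not cover an interaction order that grows with $N$. Finally, a fixed $\kappa$ is a substantive condition when $d$ grows, although all the lower bounds hold for the uniform design.

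## 7 Conclusion

We have found the minimax rate, up to logarithms, over the union of the source classes of mixed partition kernels. Not knowing the reference forest costs a logarithm up to $\alpha=1/2$. Above that point, unknown thresholds and unknown feature combinations impose separate caps on the usable smoothness, and a penalized sum of trees meets both.

## A Proofs

We first prove Theorem 5.1. We then prove Theorem 4.1 as three claims: the upper bounds, the lower bound for $\alpha>1/2$, and the logarithmic lower bound.

Let $n_*\in[1,N]$ solve $\mathcal E(n_*)=n_*/N$. This common value is $\rho(N,d)$. For real $q\ge1$, put

$$M(q)=q\min\{d,\,q^{\beta/(\beta-1)}\}^{D-1}.$$

This is an increasing bijection of $[1,\infty)$, with $M(q)\ge q$ and $M(2q)\lesssim M(q)$. Define $\Psi$ by $\Psi(M(q))=q^{-(s-\beta)}M(q)^{-\beta}$.

**Lemma A.1 (The rate function).** *If $\alpha>1/2$, then $\mathcal E(x)=\max_{1\le y\le x}\Psi(y)(y/x)^b$.*

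*Proof.* The inverse of $M$ is $y\mapsto\max\{y/d^{D-1},\,y^{(\beta-1)/(D\beta-1)}\}$. Also $n_0^{s-s_D}=d^{(D-1)(s-\beta)}$. Since $s>\beta$, it follows that

$$\Psi(y)=\min\{y^{-s_D},\ n_0^{s-s_D}y^{-s}\}.$$

As a function of $\log y$, the quantity $\log(\Psi(y)y^b)$ starts at $0$. It has slope $b-s_D$ up to $y=n_0$, and slope $b-s\le b-s_D$ afterwards. Its running maximum therefore has slopes $(b-s_D)_+=b-u$ and $(b-s)_+=b-v$. ∎

### A.1 Leaves in place of eigenfunctions

The functions $c_i(A)=\lambda_i^{-1/2}\langle\psi_i,e_A\rangle$ are orthonormal in $L^2(w)$, and $\int c_ie_A\,dw=\lambda_i^{1/2}\psi_i$. Writing $g_i=\langle g,\psi_i\rangle$, we get

$$\sum_{i\in I}\lambda_i^\alpha g_i\psi_i=\int c(A)e_A\,dw,\qquad c=\sum_{i\in I}\lambda_i^{\alpha-1/2}g_ic_i, \tag{1}$$

whenever $I$ is finite or $\alpha\ge1/2$.

**Lemma A.2 (Selecting leaves).**

1. *For every $m\ge1$ there are $2m$ leaves whose indicators span a space $V$ with $\int\operatorname{dist}(e_A,V)^2dw\le2\sum_{i>m}\lambda_i\lesssim m^{1-\beta}$.*
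2. *Let $V$ be any finite-dimensional space and $F=\int_Ec\,e_A\,dw$. Adding $n$ suitable leaf indicators to $V$ gives a space $V'$ with*
$$\operatorname{dist}(F,V')^2\le\frac1n\int_Ec^2dw\int_E\operatorname{dist}(e_A,V)^2dw .$$

*Proof.* (1) Let $\sigma_k$ be the $k$th elementary symmetric function of the eigenvalues. By Cauchy–Binet, the Gram determinant of $e_{A_1},\dots,e_{A_k}$ has $w^{\otimes k}$-integral $k!\,\sigma_k$. Draw $2m$ leaves with density proportional to this determinant. Appending $e_A$ multiplies the determinant by $\operatorname{dist}(e_A,V)^2$, so

$$\mathbb E\int\operatorname{dist}(e_A,V)^2dw=(2m+1)\,\sigma_{2m+1}/\sigma_{2m}.$$

Every set of $2m+1$ indices has at least $m+1$ members above $m$. Hence $(m+1)\sigma_{2m+1}\le\sigma_{2m}\sum_{i>m}\lambda_i$.

(2) Let $r_A$ be the component of $e_A$ orthogonal to $V$, and let $Z=\int_E|c|\,\|r_A\|\,dw$. We may assume $Z>0$. Draw $A\in E$ with density $|c|\,\|r_A\|/Z$. The vector $Z\operatorname{sign}(c)\,r_A/\|r_A\|$ has norm $Z$, and its mean is the component of $F$ orthogonal to $V$. An average of $n$ independent copies has mean squared error at most $Z^2/n$. Apply Cauchy–Schwarz to $Z$. ∎

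Taking $m=n$, we see that $3n$ leaves approximate $\int_Ec\,e_A\,dw$ with squared error

$$\lesssim n^{-\beta}\int_Ec^2\,dw. \tag{2}$$

*Proof of Theorem 5.1(1).* If $\alpha\ge1/2$, use all indices in (1). Then $\int c^2dw\le\zeta^2$, and (2) applies. If $\alpha<1/2$, use $I=\{i:\lambda_i\ge n^{-\beta}\}$. The omitted terms have squared norm at most $\zeta^2n^{-s}$, and $\int c^2dw\le\zeta^2n^{\beta-s}$. Apply (2) again. ∎

**Lemma A.3 (Rare features).** *For each $m\ge1$ there is a set $\mathcal J_m$ of at most $\min(d,2Dm)$ features such that $T\sim\Pi$ uses a feature outside $\mathcal J_m$ with probability $\lesssim m^{1-\beta}$.*

*Proof.* Take the features of the leaves in Lemma A.2(1). If $T$ uses $j\notin\mathcal J_m$, some line parallel to axis $j$ meets two leaves. Hence some leaf has $|A_j|\le1/2$. The squared Lebesgue distance from $\mathbf 1_A$ to the functions that do not depend on $x_j$ is $|A|(1-|A_j|)\ge|A|/2$. So $\operatorname{dist}(e_A,V)^2\ge1/(2\kappa^2)$. Take expectations. ∎

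### A.2 Compression above $\alpha=1/2$

If $\alpha\le1/2$ or $\beta\ge2$, then $u=v=\min(s,\beta)$, and part 2 of Theorem 5.1 follows from part 1. In this subsection we therefore assume $\alpha>1/2$ and $1<\beta<2$. Fix $n\ge2$ and put $J=\lceil4\log_2n\rceil$. The symbol $\lessapprox$ hides a factor $CJ^C$, which does not depend on $d$.

Using all $i\ge2$ in (1), write $f^*=g_1+\int c\,e_A\,dw$. For a set $E$ of boxes, define

$$\ell(E)=\sup\Big\{\int_E\langle h,e_A\rangle^2dw:\ h\perp1,\ \|h\|\le1\Big\}\le1 .$$

**Lemma A.4 (Localized source condition).** $\int_Ec^2\,dw\le\zeta^2\,\ell(E)^{2\alpha-1}$.

*Proof.* Work on the invariant subspace $1^\perp$, and let $K_E$ be the compression of $\int_Ee_A\otimes e_A\,dw$ to it. Then $0\preceq K_E\preceq K$ and $\|K_E\|=\ell(E)$. Since $0\le2-2\alpha\le1$, the Löwner–Heinz inequality gives

$$K_E\preceq\ell(E)^{2\alpha-1}K_E^{2-2\alpha}\preceq\ell(E)^{2\alpha-1}K^{2-2\alpha},$$

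where a zeroth power means the identity. Evaluate at $h=\sum_{2\le i\le m}\lambda_i^{\alpha-1}g_i\psi_i$. Then $\langle h,e_A\rangle$ is a partial sum of $c$, and $\langle K^{2-2\alpha}h,h\rangle\le\zeta^2$. Let $m\to\infty$. ∎

**Arcs and their types.** Regard $[0,1)$ as a circle. An arc $B$ with $2^{-l-1}<|B|\le2^{-l}$, where $l\ge1$, has *level* $l$. If $l>J$, its *type* is the symbol $*$. Otherwise its type is $(l,B^\circ)$, where $B^\circ$ is the union of the dyadic intervals of length $2^{-l-4}$ inside $B$. Note that $|B\setminus B^\circ|\le|B|/4$.

Attach two objects to the type $(l,B^\circ)$. The arc $B^+$ is concentric with $B^\circ$ and has length $2^{1-l}$, so it contains every arc of that type. The function

$$\phi=2^{l/2}\big(\mathbf 1_{B^\circ}-\mathbf 1_{B^\circ+|B^\circ|}\big)$$

is supported on an arc and has mean zero. For every $B$ of that type,

$$\|\phi\|_0^2\le2,\qquad\int_B\phi\ \ge\ 2^{l/2}|B|/2\ \ge\ |B|^{1/2}/3. \tag{3}$$

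Any point of the circle lies in the closure of $B^+\cup\operatorname{supp}\phi$ for only $O(1)$ types of each level.

**Classes and patterns.** For $j\in S(A)$, call the side $A_j$ *narrow* if $|A_j|\le1/2$, and *wide* otherwise. Let $B_j=A_j$ in the first case, and let $B_j$ be the complementary arc in the second. For a wide side the closure of $B_j$ contains $0$, so only $O(J)$ types are possible.

A box is *thin* if it has a narrow side of type $*$. We set thin boxes aside until the end of the proof. For the other boxes we make three definitions.

- The *class* of $A$ records $S(A)$, which sides are narrow, and the types of the $B_j$.
- A *pattern* $Q$ is a set $U$ of at most $D$ features, each with a type other than $*$. The box $A$ *shows* $Q$ if $U\subseteq S(A)$ and the types agree. A box shows at most $2^D$ patterns, and its class determines them.
- The *core* of $A$ is the pattern formed by its narrow sides.

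The Hoeffding decomposition of $e_A$ under Lebesgue measure is

$$e_A=\sum_{U\subseteq S(A)}\pm\gamma_{A,U}\prod_{j\in U}\frac{\mathbf 1_{B_j}(x_j)-|B_j|}{|B_j|^{1/2}},\qquad \gamma_{A,U}^2=\frac1{\mu(A)}\prod_{j\in U}|B_j|\prod_{j\notin U}|A_j|^2. \tag{4}$$

By (A1), $\gamma_{A,U}^2\asymp\prod_{j\in U}(|B_j|/|A_j|)\prod_{j\notin U}|A_j|$. This is $\gtrsim1$ for the core, and $\lesssim2^{-J}$ if $U$ includes a side of type $*$. For a pattern $Q$ on $U$, put

$$W_Q=\int_{A\text{ shows }Q}\gamma_{A,U}^2\,dw .$$

**Lemma A.5 (Pattern weights).** *The $i$th largest weight satisfies $W_{(i)}\lessapprox i^{-\beta}$.*

*Proof.* Let $\phi_Q$ be the product over $j\in U$ of the functions $\phi(x_j)$ attached to the types in $Q$. Put $\varphi_Q=\phi_Q/\nu$, so that $\langle e_A,\varphi_Q\rangle=\int e_A\phi_Q\,dx$. By (3), $|\langle e_A,\varphi_Q\rangle|\ge3^{-D}\gamma_{A,U}$ when $A$ shows $Q$. So the matrix $G_{QQ'}=\langle K\varphi_Q,\varphi_{Q'}\rangle$ has $G_{QQ}\gtrsim W_Q$.

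There is a number $R\lessapprox1$ with the following two properties.

First, $\|\sum_Qa_Q\varphi_Q\|^2\le R\sum_Qa_Q^2$. Indeed, the $\phi_Q$ with different sets $U$ are Lebesgue orthogonal, and for fixed $U$ each point lies in $O(J^D)$ of their supports.

Second, every leaf, thin or not, has $\langle e_A,\varphi_Q\rangle\ne0$ for at most $R$ patterns. Indeed, this requires that $U\subseteq S(A)$ and that, for each $j\in U$, an endpoint of $A_j$ lies in the closed support of the corresponding $\phi$.

Restrict $G$ to its $i$ largest diagonal entries, and let $t$ be the smallest of them. We may assume $t>0$. The second property and Cauchy–Schwarz give $G\preceq R\operatorname{diag}G$. The correlation matrix of $G$ thus has trace $i$ and norm at most $R$. So at least $i/(2R)$ of its eigenvalues are at least $1/2$. By the min–max principle and the first property,

$$t/2\le\lambda_{\lceil i/2R\rceil}(G)\le R\,\lambda_{\lceil i/2R\rceil}(K)\lessapprox i^{-\beta}.\qquad∎$$

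**Lemma A.6 (Few classes).** *Suppose $E$ is contained in a union of at most $M$ classes, where $M\ge1$. Then $\int_Ec\,e_A\,dw$ is approximated by a member of $\Sigma_{n'}$, with $n'\lessapprox n$, with squared error*

$$\lessapprox\ n^{-\beta}\min(1,M/n)^{2-\beta}\int_Ec^2\,dw .$$

*Proof.* For $M\ge n$ this is (2), so let $M<n$. The boxes in $E$ show at most $2^DM$ patterns. By Lemma A.5 and $\beta<2$, these patterns satisfy $\sum_Q\sqrt{W_Q}\lessapprox M^{1-\beta/2}$. Put $r_Q=1+n\sqrt{W_Q}/M^{1-\beta/2}$. Then

$$\sum_Qr_Q\lessapprox n,\qquad\sum_QW_Q/r_Q\lessapprox M^{2-\beta}/n .$$

For each such $Q$, take the tensor Haar basis of $\prod_{j\in U}B_j^+$. Keep the functions whose support has relative volume at least $1/r_Q$. There are $\lessapprox r_Q$ of them.

Rescale this product of arcs to a unit cube. The indicator of a box has at most $3^D$ nonzero Haar coefficients at each tuple of levels. Each squared coefficient is at most the volume of the corresponding support, and there are $O((k+1)^D)$ tuples of levels with volume $2^{-k}$. So the discarded energy is $\lessapprox1/r_Q$. Since $|B_j^+|\le4|B_j|$, the function $\prod_{j\in U}\mathbf 1_{B_j}/|B_j|^{1/2}$ is within squared distance $\lessapprox1/r_Q$ of the retained span whenever $A$ shows $Q$.

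Now center every retained function in each coordinate of $U$. Centering is a Lebesgue orthogonal projection, and each resulting function lies in $\Sigma_{O(1)}$. Let $V$ be the span of all these functions, over all $Q$. It is contained in the span of $\lessapprox n$ box indicators. By (4) and (A1),

$$\int_E\operatorname{dist}(e_A,V)^2dw\ \lessapprox\ \sum_Q\frac{W_Q}{r_Q}+2^{-J}\operatorname{tr}K\ \lessapprox\ \frac{M^{2-\beta}}n .$$

Apply Lemma A.2(2). ∎

**Lemma A.7 (Heavy classes).** *For each integer $q\ge1$ there is a union $\mathcal H_q$ of $\lessapprox M(q)$ classes such that the set $E$ of non-thin boxes outside $\mathcal H_q$ has $\ell(E)\lessapprox q^{-\beta}$.*

*Proof.* Let $m=\lceil q^{\beta/(\beta-1)}\rceil$, $\mathcal J=\mathcal J_m$ and $p=M(q)/q$. Then $(1+|\mathcal J|)^{D-1}\lesssim p$. Let $\mathcal H_q$ be the union of the classes whose features lie in $\mathcal J$ and whose $w$-measure exceeds $\tau=q^{-\beta}/p$.

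*Counting.* Call a class *anchored* in any of three cases:

- its core is nonempty and is one of the $q$ patterns of largest weight;
- its core is empty and one of its features lies in $\mathcal J_q$;
- it has no features.

In the first two cases there are $O(q)$ choices of core or of distinguished feature. At most $D-1$ further features remain to be chosen, and every side outside the core is wide. So $\lessapprox qp$ anchored classes have all their features in $\mathcal J$.

The boxes with core $Q$ have measure $\lesssim W_Q$. Hence the unanchored classes with nonempty core have total measure $\lesssim\sum_{i>q}W_{(i)}\lessapprox q^{1-\beta}$. A box with empty core contains the center of the cube, so each tree has at most one such leaf. By Lemma A.3, the unanchored classes with empty core have total measure $\lesssim q^{1-\beta}$. Therefore $\lessapprox q^{1-\beta}/\tau=qp$ unanchored classes belong to $\mathcal H_q$.

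*Operator bound.* Let $h\perp1$ and $\|h\|\le1$. The boxes with a feature outside $\mathcal J$ contribute at most

$$\mathbb E\big[\mathbf 1\{T\text{ uses a feature outside }\mathcal J\}\,\|P_Th\|^2\big]\lesssim m^{1-\beta}\le q^{-\beta}.$$

For the other boxes, put $H=h\nu$. Let $H_S$ be the Lebesgue conditional expectation of $H$ given $x_S$. If $S(A)=S$, then

$$\langle h,e_A\rangle^2=\mu(A)^{-1}\Big(\int_AH_S\,dx\Big)^2\le\kappa\int_OH_S^2\,dx,$$

where $O=\{x:x_j\in B_j^+\text{ for all narrow }j\}$ depends only on the class of $A$. For fixed $S$, each point lies in $O$ for $\lessapprox1$ classes. The classes of measure at most $\tau$ thus contribute

$$\lessapprox\ \tau\sum_{S\subseteq\mathcal J,\ |S|\le D}\|H_S\|_0^2\ \le\ \tau(1+|\mathcal J|)^{D-1}\|H\|_0^2\ \lesssim\ q^{-\beta}.$$

The middle step uses $\int H\,dx=0$. Every nonzero Hoeffding component of $H$ involves at least one feature, and so is counted by at most $(1+|\mathcal J|)^{D-1}$ sets $S$. ∎

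*Proof of Theorem 5.1(2).* Let $q$ run over the powers of two from $1$ to $\bar q$, the first that is at least $n$. We may take $\mathcal H_1=\emptyset$, since $\ell\le1$. For $q<\bar q$, put

$$E_q=\mathcal H_{2q}\setminus(\mathcal H_1\cup\mathcal H_2\cup\mathcal H_4\cup\dots\cup\mathcal H_q).$$

Let $E_{\bar q}$ consist of the remaining non-thin boxes. Each $E_q$ is disjoint from $\mathcal H_q$. Lemmas A.4 and A.7 give

$$\int_{E_q}c^2dw\lessapprox q^{-\beta(2\alpha-1)}=q^{-(s-\beta)}.$$

Apply Lemma A.6 for $q<\bar q$, and (2) for $q=\bar q$. Each $\int_{E_q}c\,e_A\,dw$ is then approximated by $\lessapprox n$ boxes with squared error

$$\lessapprox\ q^{-(s-\beta)}n^{-\beta}\min(1,M(q)/n)^{2-\beta}.$$

If $M(q)\le n$, this expression equals $\Psi(M(q))(M(q)/n)^2$. Otherwise it is at most $\Psi(n)$. In both cases it is at most $\mathcal E(n)$, by Lemma A.1 with $b=2$.

Let $h$ be $g_1$ plus the sum of these $O(J)$ approximations. Then $f^*-h=F+F_{\rm thin}$, where $\|F\|^2\lessapprox\mathcal E(n)$ and $F_{\rm thin}=\int_{\rm thin}c\,e_A\,dw$. A thin box has $\|e_A\|_{L^1(\mu)}=\sqrt{\mu(A)}\lesssim n^{-2}$, and $\int|c|\,dw\lesssim1$. Hence $\|F_{\rm thin}\|_{L^1(\mu)}\lesssim n^{-2}\le\mathcal E(n)$.

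Since $f^*\in[0,1]$, we have $|f^*-\bar h|\le|F|+\min(1,|F_{\rm thin}|)$. Therefore

$$\|f^*-\bar h\|^2\le2\|F\|^2+2\|F_{\rm thin}\|_{L^1(\mu)}\lessapprox\mathcal E(n).\qquad∎$$

### A.3 Upper bounds

**Claim 1.** *The estimator $\hat f$ satisfies both upper bounds of Theorem 4.1.*

*Proof.* Let $\widehat\Delta(h)$ be the empirical squared loss of $h$ minus that of $f^*$. We use [18, Theorem 11.4] with $B=1$ and $\epsilon=1/2$. It states that, for a class $\mathcal G$ of functions bounded by one and $a,a'>0$,

$$\mathbb P\big\{\exists h\in\mathcal G:\ \|h-f^*\|^2\ge2\widehat\Delta(h)+a+a'\big\}\le14\,\mathcal N(a'/40)\,e^{-aN/2568}.$$

Here $\mathcal N$ is the largest empirical $L^1$ covering number of $\mathcal G$ on $N$ points.

Boxes with at most $D$ features have at most $(d(N+1)^2)^D$ traces on $N$ points. The clipped span of $n$ fixed traces has pseudo-dimension at most $n$, so its covering numbers are at most $(C/\varepsilon)^{Cn}$ [18, Theorems 9.4 and 9.5]. For the clipped class $\Sigma_n$ and $a'=1/N$, we obtain $\log\mathcal N\le C(D)\,n\log(Nd)$.

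Take $a=2C_0n\log(Nd)/N+t$ and sum over $n$. For $C_0$ large, with probability at least $1-14e^{-tN/2568}$,

$$\|\bar h-f^*\|^2\le2\Big(\widehat\Delta(\bar h)+C_0\frac{n\log(Nd)}N\Big)+t+\frac1N\qquad\text{for all }n\text{ and }h\in\Sigma_n .$$

The estimator minimizes the bracket to within $1/N$. Comparing it with a fixed competitor and integrating in $t$ gives

$$\mathbb E\|\hat f-f^*\|^2\lesssim\inf_{n\ge1}\ \inf_{h\in\Sigma_n}\Big\{\|\bar h-f^*\|^2+\frac{n\log(Nd)}N\Big\}.$$

For the general bound, apply Theorem 5.1(2) with $n\asymp n_*$. For $\alpha\le1/2$, apply Theorem 5.1(1) with $n\asymp(N/\log(Nd))^{1/(s+1)}$. ∎

### A.4 Minimax lower bounds

From here on, $\mu$ is uniform and $Y$ is Bernoulli given $X$. Call a positive operator *admissible* if, for every $t>0$, it has at most $C(\beta,D)\,t^{-1/\beta}$ eigenvalues above $t$. This property passes to dominated operators and, by Weyl's inequality, to sums of boundedly many operators.

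We use a variant of the dyadic forest of [1] as a background. A tree from $\Pi_0$ splits $x_1$ at $1/2$ and leaves the left half whole. It cuts the right half into $2^Z$ equal slabs along $x_1$, where $\mathbb P(Z\ge l)=2^{-l\beta}$. Its kernel $K_0$ has eigenvalue $1$ twice. The $2^l$ Haar functions of level $l$ on the right half have eigenvalue $2^{-(l+1)\beta}$. Thus $\lambda_i(K_0)\asymp i^{-\beta}$.

**Lemma A.8 (Planting).** *Let $\Pi_1$ be a law with kernel $K_1$, and let $0<\Lambda\le1/2$ be such that $\Lambda K_1$ is admissible. Let $g$ have mean zero, vanish on $\{x_1\ge1/2\}$, and satisfy $\|g\|\le1$. Suppose $0<\eta\le1$ and $\eta\Lambda^\alpha\|g\|_\infty\le1/2$. Put $\zeta_0=\min(\zeta,1)/2$. Then*

$$f=\zeta_0(1+\eta\Lambda^\alpha K_1g)$$

*takes values in $[\zeta_0/2,3/4]$. Together with $\Pi=(1-\Lambda)\Pi_0+\Lambda\Pi_1$, it satisfies (A1)–(A3) for all $L\ge L_0(\beta,D)$.*

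*Proof.* The range follows because $K_1$ contracts the supremum norm. Since $K_0/2\preceq K\preceq K_0+\Lambda K_1$, (A3) holds. Since $K_0g=0$, we have $Kg=\Lambda K_1g$ and $\|Kg\|\le\Lambda$. Hence $\Lambda^\alpha K_1g=K^\alpha g'$ with $g'=\Lambda^{\alpha-1}K^{1-\alpha}g$. Hölder's inequality in the eigenbasis gives

$$\|g'\|\le\Lambda^{\alpha-1}\|Kg\|^{1-\alpha}\|g\|^\alpha\le1 .$$

As $K1=1$, (A2) follows. ∎

For two functions $f,f'$ with values in this range, the Kullback–Leibler divergence between the samples is $\lesssim N\|f-f'\|^2$.

**Claim 2.** *If $\alpha>1/2$, then $\mathfrak R(N,d)\gtrsim\rho(N,d)$.*

*Proof.* **Parameters.** Let $y_*$ attain the maximum in Lemma A.1 at $x=n_*$. Put $q=\lceil M^{-1}(y_*)\rceil$ and $r=\lceil n_*/y_*\rceil$.

For $D\ge2$, let $k$ be the largest even integer that is at most $\min\{(d-1)/(D-1),\,q^{\beta/(\beta-1)}\}$. If $k\ge2$, choose disjoint groups $G_2,\dots,G_D\subseteq\{2,\dots,d\}$ of $k$ features each, and set $p=k^{D-1}$ and $\epsilon=k^{1-\beta}/2$. If $D=1$ or $k=0$, use no groups, set $p=1$, and read every product over groups below as $1$.

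In all cases $qp\asymp y_*$, so

$$qpr\asymp n_*,\qquad q^{-s}p^{-\beta}r^{-b}\asymp\Psi(y_*)(y_*/n_*)^b=n_*/N. \tag{5}$$

Put $\Lambda=q^{-\beta}/2$ and $\delta=r^{1-b}/4$. For $l\in[r]$, let $t_l=1/4+2(l-1)\delta$. Since $r\delta\le1/4$, all the points $t_l$ and $t_l+\delta$ lie in the window $[1/4,1/4+2r\delta]\subseteq[1/4,3/4]$. Divide the range $x_1\in[0,1/2)$ into $q$ equal intervals $I$, and let $z\in[0,1)$ denote relative position within $I$.

Pair off the features in each group, and give the two members of each pair opposite signs. A *block* $\Gamma$ is a choice of one pair from each group. Each tuple $\mathbf j\in G_2\times\dots\times G_D$ belongs to one block $\Gamma(\mathbf j)$. Its sign $\operatorname{sg}(\mathbf j)$ is the product of the signs of its entries.

**The forests.** Fix signs $\omega=(\omega_{I,\Gamma,l})$. There are $\asymp qpr$ of them. A tree from $\Pi_1^\omega$ draws $(\mathbf j,l)$ uniformly and is built in three steps.

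1. Split $x_1$ at $1/2$. The right half is a leaf.
2. In the left half, for $i=2,\dots,D$ in turn, cut off $\{x_{j_i}\ge1-\epsilon\}$ as a leaf. What remains is the part in $C_{\mathbf j}=\bigcap_i\{x_{j_i}<1-\epsilon\}$.
3. Divide this part according to the intervals $I$. Split each piece at $z=t_l+\delta(1+\omega_{I,\Gamma(\mathbf j),l}\operatorname{sg}(\mathbf j))/2$.

Every leaf has at most $D$ features.

**The spectrum.** Call a positive operator a *$k$-spike* if it has rank at most $k$, norm at most $1$, and second eigenvalue at most $k^{-\beta}$. If an operator has $\mathsf n(t)$ eigenvalues above $t$, its tensor product with a $k$-spike has at most $\mathsf n(t)+k\,\mathsf n(tk^\beta)$. So tensoring with a $k$-spike at most doubles the admissibility constant.

On the features of one group, let $F$ be the average of $e_A\otimes e_A$ over the sets $A=\{x_j<1-\epsilon\}$. Let $F'$ be the average over their complements. The two Gram matrices have off-diagonal entries $1-\epsilon$ and $\epsilon$. So $F$ and $F'$ have second eigenvalues $\epsilon/k$ and $(1-\epsilon)/k$. Because $\Lambda\le q^{-\beta}\le k^{1-\beta}$, both $F$ and $\Lambda F'$ are $k$-spikes.

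Step 1 contributes a rank-one operator to $\Lambda K_1^\omega$. The $i$th leaf of step 2 contributes the tensor product of a rank-one projection, $i-2$ copies of $F$, and $\Lambda F'$. These contributions are admissible.

Let $P_t$ be the projection on $L^2[0,1)$ given by the stump at $t$, and let $\mathsf S=r^{-1}\sum_l(P_{t_l}+P_{t_l+\delta})$. For every $\omega$, the contribution of step 3 is dominated by $\Lambda\bigoplus_I\mathsf S$ tensored with one copy of $F$ for each group.

The operator $\mathsf S$ has norm at most $2$ and rank at most $2r+1$. Cut the window into $m\le r$ equal parts. The step functions on the resulting partition of $[0,1)$ form a space of dimension $m+2$. Every normalized stump leaf is within squared distance $8r\delta/m$ of this space. Hence $\sum_{i>m+2}\lambda_i(\mathsf S)\lesssim r\delta/m$, and

$$\lambda_{2m+2}(\mathsf S)\lesssim r^{2-b}m^{-2}\le m^{-b}\le m^{-\beta}.$$

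So $\mathsf S$ is admissible. So is $\Lambda\bigoplus_I\mathsf S$, because $q\Lambda^{1/\beta}\le1$. It follows that $\Lambda K_1^\omega$ is admissible, uniformly in $\omega,q,k,r$.

**The regression functions.** Let $g=z-1/2$ on each $I$, and $g=0$ on the right half. Lemma A.8 with $\eta=1$ gives valid regression functions $f_\omega$.

The function $g$ averages to zero on the leaves of steps 1 and 2. A stump at $t$ maps $z-1/2$ to $(t-\mathbf 1\{z<t\})/2$. Averaging over $(\mathbf j,l)$ gives

$$K_1^\omega g=F_0+\frac1{4pr}\sum_{I,\Gamma,l}\omega_{I,\Gamma,l}\,\chi_\Gamma\,\xi_{I,l},$$

where $F_0$ does not depend on $\omega$, and

$$\xi_{I,l}=\mathbf 1_I\big(\delta-\mathbf 1\{t_l\le z<t_l+\delta\}\big),\qquad\chi_\Gamma=\sum_{\mathbf j:\,\Gamma(\mathbf j)=\Gamma}\operatorname{sg}(\mathbf j)\mathbf 1_{C_{\mathbf j}} .$$

The function $\chi_\Gamma$ is the product, over the pairs $(j,j')$ of $\Gamma$, of $\mathbf 1\{x_j<1-\epsilon\}-\mathbf 1\{x_{j'}<1-\epsilon\}$. Each factor has mean zero and variance $2\epsilon(1-\epsilon)$. So the $\chi_\Gamma$ are orthogonal, with $\|\chi_\Gamma\|^2\asymp p^{1-\beta}$.

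For different $I$, the $\xi_{I,l}$ have disjoint supports. For fixed $I$, their Gram matrix is $|I|(\delta\,\mathrm{Id}-\delta^2\mathbf 1\mathbf 1^\top)$, whose eigenvalues lie between $\frac34|I|\delta$ and $|I|\delta$. By (5),

$$\|f_\omega-f_{\omega'}\|^2\asymp\frac{\Lambda^{2\alpha}p^{1-\beta}\delta}{(pr)^2q}\operatorname{Ham}(\omega,\omega')\asymp\frac{q^{-s}p^{-\beta}r^{-b}}{qpr}\operatorname{Ham}(\omega,\omega')\asymp\frac{\operatorname{Ham}(\omega,\omega')}N .$$

Neighboring vertices therefore have divergence at most a constant $C$. By Assouad's lemma [19, Theorem 2.12], every estimator of $\omega$ has, for some $\omega$, an expected fraction of wrong signs of at least $e^{-C}/4$. Rounding an estimator of $f^*$ to the nearest $f_\omega$ gives $\mathfrak R(N,d)\gtrsim qpr/N\asymp\rho(N,d)$. ∎

**Claim 3.** *If $\log(Nd)\le N$, and $D\ge2$ or $d=1$, then $\mathfrak R(N,d)\gtrsim(\log(Nd)/N)^{s/(s+1)}$. In all cases, $\mathfrak R(N,d)\gtrsim(\log N/N)^{s/(s+1)}$.*

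*Proof.* Let $m=\lceil8(N/\log(Nd))^{1/(s+1)}\rceil$ and $r=\lceil m^s\rceil\ge2$. Then

$$\log(rd)\ge\tfrac s{s+1}\big(\log(Nd)-\log\log(Nd)\big)\gtrsim\log(Nd).$$

Divide the range $x_1\in[0,1/2)$ into $m$ equal regions, and each region into $r$ equal intervals $I$. For each $I$ and $j\in[d]$, bisect the box $\{x_1\in I\}$ along feature $j$ and take the normalized contrast of its halves. This gives $rd$ orthonormal functions per region.

A word $\omega\in[rd]^m$ selects one function in each region. Let $g_\omega$ be their sum divided by $\sqrt m$. It is constant on the leaves of a tree $T_\omega$ with at most $4m+1$ leaves, each with at most $\min(2,d)$ features.

Take $\Pi_1$ to be the point mass at $T_\omega$, and let $\Lambda=m^{-\beta}/2$. Then $\Lambda K_1$ is admissible, $K_1g_\omega=g_\omega$, and $\Lambda^\alpha\|g_\omega\|_\infty\le2$. For $\eta\le1/4$, Lemma A.8 gives valid regression functions with

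$$\|f_\omega-f_{\omega'}\|^2\asymp\eta^2m^{-s-1}\operatorname{Ham}(\omega,\omega').$$

By the Gilbert–Varshamov bound, there are at least $(rd)^{m/4}$ words at pairwise distance at least $m/8$. Their divergences are $\lesssim N\eta^2m^{-s}\le\eta^2m\log(Nd)$. For a small constant $\eta$, this is a small fraction of the logarithm of the number of words. Fano's inequality gives $\mathfrak R(N,d)\gtrsim m^{-s}$.

For the last assertion, use only the feature $j=1$ and replace $d$ by $1$ throughout. ∎

When $\alpha\le1/2$ we have $u=v=s$, so Claim 3 supplies the lower bound $\rho(N,d)$ as well as the exact logarithm. Claims 1–3 prove Theorem 4.1.

## B Theorem scope

Besides (A1)–(A3), Vu and Watson impose two spectral conditions. *Localization* requires every signed sum of $\psi_{m+1},\dots,\psi_{2m}$ to be $O(m^{\alpha\beta+1/2})$ in supremum norm. *Linear tree complexity* requires $\mathfrak C_m(\varepsilon)=O(m)$. Here $\mathfrak C_m(\varepsilon)$ is the number of leaves a tree needs, in the worst case, to approximate a unit vector in the leading $m$-dimensional eigenspace with squared error $\varepsilon$. Neither condition removes the loss.

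**Proposition B.1.**

1. *The laws of Claim 2 satisfy localization, with uniform constants.*
2. *In fixed dimension $d$, every law satisfying (A3) has $\mathfrak C_m(\varepsilon)=O\big((m\varepsilon^{-1/\beta})^d\big)$.*

*Proof.* (1) For almost every $x$, the sum $\sum_i\lambda_i\psi_i(x)^2=\int e_A(x)^2dw$ is the expected reciprocal volume of the leaf containing $x$. The background and step 1 contribute $O(1)$, since $\beta>1$. Step 2 contributes $O(\Lambda/\epsilon)=O(1)$, and step 3 contributes $O(\Lambda q)=O(1)$. By Cauchy–Schwarz, each signed sum is

$$\lesssim\sqrt{m/\lambda_{2m}}\lesssim m^{(\beta+1)/2}\le m^{\alpha\beta+1/2}.$$

(2) A unit vector in the leading eigenspace equals $\int c\,e_A\,dw$ with $\int c^2dw\le1/\lambda_m\lesssim m^\beta$. By (2), $3n$ leaves approximate it with squared error $\lesssim(m/n)^\beta$. The grid through their faces is a tree partition with at most $(6n+1)^d$ cells. Take $n\asymp m\varepsilon^{-1/\beta}$. ∎

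In particular, let $d=1$ and $s>\max(2,\beta)$. The laws of Claim 2 then satisfy every spectral hypothesis of [1, Theorem 4.1] with uniform constants, yet no estimator attains the exponent $s/(s+1)$ uniformly over them. In this regime the gain assumption cannot be dropped from a uniform guarantee, whatever algorithm replaces CART.
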